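# Changes of Unit and the Origin of Divergence Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference operator selects one measure among those that satisfy given moment constraints. The unknown measure can be recorded in different units, households or persons for instance, and a change of unit multiplies it by a positive function. We ask under which changes of unit an operator can remain reformulation invariant, if its prior may change with the unit.

For continuous operators on a non-atomic space, the tolerated conversion ratios form a group, which is trivial, cyclic, or all of $(0,\infty)$. A single weight with values 1, 2 and 3 forces the last case, and the operator then minimises an $\alpha$-divergence with $\alpha<1$. We assume no preorder, no locality and no independence of irrelevant alternatives, so the existence of a functional to minimise is part of the conclusion. In the other two cases the operator need not minimise anything.

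Kullback–Leibler (KL) minimisation belongs to the trivial case, contrary to a recent claim. We characterise it by system independence instead, again without a variational postulate.

## 1 Introduction

Axiomatic accounts of inference usually explain which divergence to minimise after assuming, in some form, that inference is an optimisation. Trésor, van de Laar and de Vries [15] propose a more basic starting point: equivalent formulations of a problem should receive the same answer. Their representation theorems nevertheless concern operators that select minimal elements of a continuous total preorder. We study the last reformulation in their hierarchy, the reweighting of measures, and find that it makes the preorder unnecessary.

### 1.1 Invariance under a change of unit

A positive function $w$ converts a measure $P$ into $w\cdot P$, and an operator $T$ into an operator $T^w$. Axiom (I5) of [15] asks every $T^w$ to be reformulation invariant, with a prior of its own. We turn this axiom into a question. *For which $w$ can $T$ and $T^w$ both be invariant, and how many such $w$ does it take to determine $T$?*

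### 1.2 Minimisation without an ordering

An optimiser keeps its answer when it receives further information that the answer already satisfies. This property is called obstinacy, or independence of irrelevant alternatives. We derive the instances of it that we need. On a non-atomic space, relabelling can spread a constraint so finely that in the limit it excludes nothing. Invariance fixes the answer along this sequence, and continuity identifies it with the answer obtained without the constraint.

### 1.3 Contributions

1. We classify the changes of unit that a continuous invariant operator can tolerate, and prove that the largest case consists exactly of the $\alpha$-divergence minimisations with $\alpha<1$.
2. We show that a single change of unit forces minimisation if and only if its conversion ratios are not all integer powers of one number.
3. We show that the corresponding statement fails if continuity is required only on each finite alphabet.
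4. We derive KL minimisation from invariance, continuity and system independence, without the variational postulate or the subset independence of Shore and Johnson.

### 1.4 Outline

Section 2 reviews earlier work and Section 3 presents the result on an example. Section 4 states the axioms and theorems, and Section 5 develops the two symmetry arguments behind them. Sections 6 and 7 discuss their scope. Appendix A contains the convex analysis, Appendix B proves the representations, and Appendix C constructs the counterexamples.

## 2 Related Work

Shore and Johnson [13] assume that the inferred distribution minimises a functional. So do the later analyses that obtain power divergences from a weaker reading of their axioms [4, 5, 16]. Paris and Vencovská [11] and Csiszár [2] start from an abstract selection rule, but assume obstinacy and a locality axiom. Csiszár's paper is the closest to our setting, since it treats linear constraints on strictly positive vectors and obtains power families from scale invariance. The hierarchy of [15] assumes a preorder and locality. We assume none of these properties. In exchange, our continuity axiom compares problems posed on different finite partitions, which Csiszár's does not.

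Tikochinsky, Tishby and Levine [14] give a non-variational derivation of maximum entropy. They postulate that inference commutes with the passage to repeated trials. The last step of our KL theorem is their argument. What we add is a derivation of their postulate from invariance, continuity and system independence.

Several other ideas have precedents. Nash [9] combines changes of unit with independence of irrelevant alternatives to reduce a bargaining problem to a supporting hyperplane. We make the same reduction, with Theorem 5.2 in place of his independence axiom. Automorphisms and mixing sequences of a non-atomic space are axiomatic tools in Aumann and Shapley [1]. Our convergence of information sets is modelled on Mosco [8]. The swaps of Section 5.2 are weighted composition operators, as in Lamperti's description of $L^p$ isometries [7], and our three cases resemble those of Krieger's ratio set [6]. The only non-textbook result used in the proofs is a theorem of Fathi [3].

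## 3 Main Result: Informal Overview

Two offices estimate the composition of a town from the same data. One counts households and the other counts persons. Their unknown measures differ by the factor $w$, the household size. They use one inference rule, so their answers agree after conversion.

Each office also wants the rule to be impartial in its own unit. There should be a prior such that any renaming which preserves that prior merely renames the answer. The two priors may differ.

**Theorem 3.1 (Main Result, Informal).** *Suppose the rule is continuous. If households have sizes 1, 2 and 3, the two demands force the rule to minimise an $\alpha$-divergence with $\alpha<1$. If they have sizes 1, 2 and 4, both demands can be met by a rule that minimises nothing.*

**Table 1.** The three cases.

| Conversion ratios tolerated | Minimisation forced? | Examples |
|---|---|---|
| $\{1\}$ | No | KL minimisation; an average of two $\alpha$-minimisers |
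| $\lambda^{\mathbb Z}$ | No | Log-periodic $f$-minimisers and their averages |
| $(0,\infty)$ | Yes | The $\alpha$-minimisers with $\alpha<1$, and nothing else |

The position of KL can be seen directly. Suppose that sizes 1 and 2 have equal prior mass, and that only the number $c$ of persons is known. The second office knows only a total mass, so impartiality makes it return $c$ times its prior. The inferred proportions therefore cannot depend on $c$. Under KL minimisation, however, the ratio of two-person to one-person households increases from $0$ to $\infty$ with $c$.

## 4 Axiomatic Characterization

### 4.1 Information and invariance

**Notation.** Let $(E,\mathcal E,\nu)$ be a standard non-atomic probability space. Sets, functions and maps are taken modulo null sets. Let $\mathcal P$ be the set of finite measures equivalent to $\nu$, and write $\langle P,g\rangle=\int g\,dP$. A *simple* function is measurable and takes finitely many values. A *weight* is a strictly positive simple function, and its *ratios* are the quotients of its values. The group of invertible maps preserving $Q\in\mathcal P$ is $\operatorname{Aut}(Q)$.

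**Definition 4.1 (Information Set and Inference Operator).** An *information set* is a set
$$I(V,P_0)=\{P\in\mathcal P:\langle P,g\rangle=\langle P_0,g\rangle\text{ for all }g\in V\},$$
where $P_0\in\mathcal P$ and $V$ is a finite-dimensional space of simple functions containing a weight. An *inference operator* assigns to each information set $I$ a measure $T(I)\in I$.

These are the bounded linear constraints on finite partitions of $E$. The basic example is the fibre $\mathcal F_w(c)=\{P\in\mathcal P:\langle P,w\rangle=c\}$ of a weight $w$.

The space $V$ consists of all simple functions whose moment is constant on $I$, so we write it $V(I)$. Indeed, if $g\notin V$ and $h$ is its component orthogonal to $V$ in $L^2(P_0)$, then $(1+\varepsilon h)P_0$ lies in $I$ for small $\varepsilon\neq0$ and has a different $g$-moment.

**A1 (Invariance).** There is a probability measure $Q\in\mathcal P$, the *prior*, such that $T(\tau_*I)=\tau_*T(I)$ for all $I$ and all $\tau\in\operatorname{Aut}(Q)$.

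This is the non-atomic form of the measure-consistency assumption of [15], together with its axioms (I2) and (I3). Under those axioms the answer is computed from the constraints and the prior masses of the cells, and is then spread inside each cell according to $Q$.

We write $I_n\to I$ when both of the following hold:

- for each $P\in I$ there are $P_n\in I_n$ with $\|dP_n/dP-1\|_\infty\to0$;
- for each $g\in V(I)$ there are $g_n\in V(I_n)$ with $\|g_n-g\|_\infty\to0$.

Thus every measure allowed by $I$ is nearly allowed by $I_n$, and every moment known under $I$ is nearly known under $I_n$.

**A2 (Continuity).** If $I_n\to I$, then $T(I_n)\to T(I)$ in total variation.

**Definition 4.2 (Admissible Weight).** For a weight $w$, put $T^w(I)=w\cdot T(w^{-1}\cdot I)$. We call $w$ *admissible* if $T^w$ follows (A1) with some prior $Q_w$.

Since $V(w\cdot I)=V(I)/w$, reweighting preserves information sets and their convergence. Hence $T^w$ follows (A2) whenever $T$ does.

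Two further properties will appear only in conclusions. An operator is *obstinate* if $J\subseteq I$ and $T(I)\in J$ imply $T(J)=T(I)$. Every operator that selects the unique minimal element of a preorder is obstinate. An operator is *local* if, whenever each constraint is supported in $A$ or in $E\setminus A$, the restriction $T(I)|_A$ depends only on the constraints supported in $A$.

### 4.2 Changes of unit: representation

A *generator* is a strictly convex $C^1$ function $f$ on $(0,\infty)$ with $f'(0+)=-\infty$. Let $T_f(I)$ be the minimiser of $\int f(dP/dQ)\,dQ$ over $I$. By Lemma A.2, $T_f$ is well defined and follows (A1) and (A2). For $\alpha\le1$ we write $T_\alpha$ for the operator with generator
$$f_\alpha(t)=\frac{t^\alpha}{\alpha(\alpha-1)}\quad(\alpha\neq0,1),\qquad f_0(t)=-\log t,\qquad f_1(t)=t\log t .$$
So $T_1$ is KL minimisation and $T_0$ is reverse KL minimisation.

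**Theorem 4.3 (Classification by Units).** *Let $T$ follow (A1) and (A2), with prior $Q$. There is a subgroup $\Gamma$ of $(0,\infty)$ such that a weight is admissible if and only if all its ratios lie in $\Gamma$. Exactly one of the following holds.*

1. *$\Gamma=\{1\}$.*
2. *$\Gamma=\lambda^{\mathbb Z}$ for some $\lambda>1$.*
3. *$\Gamma=(0,\infty)$, and $T=T_\alpha$ for some $\alpha<1$.*

*In cases 2 and 3 there is $s>0$ such that $Q_w\propto w^{1-s}Q$ for every admissible $w$. In case 3, $\alpha=1-1/s$. Conversely, every $T_\alpha$ with $\alpha<1$ belongs to case 3.*

*Proof sketch.* The group is constructed in Section 5.2, with a homomorphism $\psi$ describing how the prior changes. Corollary 5.6 computes $T$ on every information set that lies in a fibre of an admissible weight and contains the answer for that fibre. These answers are compatible with each other and with (A2) only if $\psi(a)=a^{-s}$ with $s>0$. If $\Gamma$ is dense, such information sets approximate all others. The full proof is in Appendix B.1. ∎

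**Theorem 4.4 (Operators Without a Preorder).** *There are local operators that follow (A1), are not obstinate, and have any one of the following lists of properties.*

1. *(A2) holds, $\Gamma=\{1\}$, and $T(cI)=cT(I)$ for all $c>0$.*
2. *(A2) holds and $\Gamma=\lambda^{\mathbb Z}$, for any prescribed $\lambda>1$.*
3. *$T^w=T$ for every weight, and $T$ is continuous under perturbation of a fixed number of independent constraints on a fixed finite partition.*

The constructions are in Appendix C. Call a weight *lattice* if all its ratios are integer powers of one number.

**Corollary 4.5 (One Change of Unit).** *For a weight $w$, the following are equivalent.*

1. *The weight $w$ is not lattice.*
2. *Every operator following (A1) and (A2) for which $w$ is admissible equals some $T_\alpha$ with $\alpha<1$.*
3. *Every such operator is obstinate.*

*Proof.* An admissible non-lattice weight excludes the first two cases of Theorem 4.3, so 1 implies 2. Minimisers are obstinate, so 2 implies 3. Theorem 4.4(2) shows that 3 fails for a lattice weight. ∎

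### 4.3 Independent systems: representation

An operator following (A1) can be transported to any standard non-atomic probability space by an isomorphism with $(E,Q)$. By (A1), the result does not depend on the isomorphism. In particular $T$ acts on product spaces, with the product prior.

Call an information set *normalised* if it consists of probability measures. For normalised $I$ and $J$, let $I\otimes J$ be the information that the two marginals lie in $I$ and $J$.

**A3 (System Independence).** $T(I\otimes J)=T(I)\otimes T(J)$ for all normalised $I$ and $J$.

This is the strong reading of the Shore–Johnson axiom, in which correlated measures are among the candidates. See [12] for the two readings.

**Theorem 4.6 (KL Without a Variational Postulate).** *An operator following (A1) and (A2) follows (A3) if and only if it agrees with $T_1$ on all normalised information sets.*

*Proof sketch.* On $n$ copies of a problem, Theorem 5.2 makes the inferred density a function of the sample totals. By (A3) it is also a product, and is therefore exponential. The full proof is in Appendix B.2. ∎

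## 5 Geometry of Reweighting

Throughout this section $T$ follows (A1) with prior $Q$, and conditional expectations are taken under $Q$.

### 5.1 Forgetting redundant information

Let $\mathcal B$ be a finite $\sigma$-algebra. A *$\mathcal B$-shuffle* is a map $\tau\in\operatorname{Aut}(Q)$ that preserves each atom of $\mathcal B$ and is mixing on it. Shuffles exist because each normalised atom is isomorphic to the space of a Bernoulli shift.

**Lemma 5.1 (Prior).** *If every function in $V(I)$ is $\mathcal B$-measurable, then so is $dT(I)/dQ$. In particular $T(\mathcal F_1(c))=cQ$, and the prior is unique.*

*Proof.* A $\mathcal B$-shuffle fixes $I$, hence fixes $T(I)$. By ergodicity the density of $T(I)$ is constant on each atom. ∎

Applied to $T^w$ for an admissible $w$, the lemma gives
$$T(\mathcal F_w(c))=c\,w^{-1}Q_w\qquad\text{for all }c>0.\tag{5.1}$$

Let $RP$ be the measure with density $\mathbb E[dP/dQ\mid\mathcal B]$. This is the lifting $P|_{\mathcal B}\wedge Q^{\mathcal B}$ of [15]. It satisfies $\langle RP,g\rangle=\langle P,\mathbb E[g\mid\mathcal B]\rangle$.

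**Theorem 5.2 (Forgetting).** *Let $T$ also follow (A2). If $RP\in I$ for every $P\in I$, then $dT(I)/dQ$ is $\mathcal B$-measurable.*

*Proof.* Write $I=I(V,P_0)$. For $g\in V$, the moment $\langle P,\mathbb E[g\mid\mathcal B]\rangle=\langle RP,g\rangle$ is constant on $I$. So $\mathbb E[g\mid\mathcal B]\in V$, and
$$V=W\oplus V_0,\qquad W=\mathbb E[V\mid\mathcal B],\qquad V_0=\{h\in V:\mathbb E[h\mid\mathcal B]=0\}.$$
The space $W$ contains a weight, so $J=I(W,P_0)$ is an information set. For $h\in V_0$ we have $\langle P_0,h\rangle=\langle RP_0,h\rangle=0$. Choose bases $(g_j)$ of $W$ and $(h_i)$ of $V_0$, and a $\mathcal B$-shuffle $\tau$. Then
$$\tau^n_*I=\{P\in J:\langle P,h_i\circ\tau^{-n}\rangle=0\text{ for all }i\}.$$

We claim that $\tau^n_*I\to J$. The second condition of convergence holds because $W\subseteq V(\tau^n_*I)$. For the first, fix $P\in J$. Mixing on each atom gives
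$$\langle P,u\circ\tau^{-n}\rangle\to\langle P,\mathbb E[u\mid\mathcal B]\rangle=\langle RP,u\rangle$$
for every bounded $u$. Taking $u=h_i$ shows that $P$ violates the additional constraints by amounts tending to zero. Taking $u=g_jh_i$ and $u=h_ih_l$ shows that the Gram matrix of $(g_j,\,h_i\circ\tau^{-n})$ in $L^2(P)$ has a block-diagonal limit. Its blocks are the Gram matrices of $(g_j)$ in $L^2(P)$ and of $(h_i)$ in $L^2(RP)$, both invertible. Lemma A.1 now proves the claim.

By Lemma 5.1, $T(J)$ has a $\mathcal B$-measurable density, so $\tau_*$ fixes it. Since $\tau_*$ preserves total variation, (A1) and (A2) give
$$\|T(I)-T(J)\|=\|T(\tau^n_*I)-T(J)\|\to0 .$$
Hence $T(I)=T(J)$. ∎

### 5.2 The group of conversion ratios

A relabelling performed in one unit appears, in another unit, to move mass and rescale it.

**Definition 5.3 (Swap).** Let $a,b>0$, and let $A,B$ be disjoint sets of positive measure. Let $\sigma$ be an involution that exchanges $A$ and $B$, fixes all other points, and satisfies $Q(\sigma C)=Q(C)/(ab)$ for measurable $C\subseteq A$. The associated *$(a,b)$-swap from $A$ to $B$* is
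$$UP=\sigma_*(k\cdot P),\qquad k=1/a\text{ on }A,\quad k=a\text{ on }B,\quad k=1\text{ elsewhere}.$$
Let $\Lambda$ be the set of pairs $(a,b)$ such that $T$ commutes with every $(a,b)$-swap.

Suppose that weights $w$ and $x$ are constant on $A$ and on $B$, and put $(a,b)=(w_B/w_A,\,x_B/x_A)$. The condition on $\sigma$ then says exactly that it preserves $wxQ$, and
$$UP=w^{-1}\cdot\sigma_*(w\cdot P).\tag{5.2}$$
So $T$ commutes with $U$ if and only if $T^w$ commutes with $\sigma_*$.

**Lemma 5.4 (Swap Group).**

1. *Let $A_0,B_0$ be disjoint sets of positive measure. If $T$ commutes with all $(a,b)$-swaps from a subset of $A_0$ to a subset of $B_0$, then $(a,b)\in\Lambda$.*
2. *$\Lambda$ is a subgroup of $(0,\infty)^2$.*

*Proof.* Partitioning $A$ writes any swap as a finite product of swaps of the same type on arbitrarily small sets. It therefore suffices to treat small swaps.

For part 1, if $A$ and $B$ are small, some $\tau\in\operatorname{Aut}(Q)$ carries them into $A_0$ and $B_0$. Conjugation by $\tau_*$ preserves the type of a swap, and $T$ commutes with $\tau_*$.

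For part 2, (A1) gives $(1,1)\in\Lambda$. An $(a,b)$-swap from $A$ to $B$ is a $(1/a,1/b)$-swap from $B$ to $A$, so $\Lambda$ is closed under inverses. Now let $(a,b),(a',b')\in\Lambda$, and let $U$ be a small $(aa',bb')$-swap from $A$ to $B$, with involution $\sigma$. Choose $C$ disjoint from $A\cup B$ with $Q(C)=Q(A)/(ab)$, and an $(a,b)$-swap $U_1$ from $A$ to $C$, with involution $\sigma_1$. The map $\sigma\sigma_1:C\to B$ defines an $(a',b')$-swap $U_2$. Checking on $A$, $B$ and $C$ gives $U=U_2U_1U_2$, so $T$ commutes with $U$. ∎

Fathi [3] proved that the group of invertible Lebesgue-measure-preserving maps of $[0,1]$, modulo null sets, is simple. Its involutions generate a non-trivial normal subgroup. Hence $\operatorname{Aut}(\mu)$ is generated by involutions for every $\mu\in\mathcal P$.

**Theorem 5.5 (Conversion Ratios).** *The group $\Lambda$ is the graph of a homomorphism $\psi:\Gamma\to(0,\infty)$, where $\Gamma$ is a subgroup of $(0,\infty)$. A weight $w$ is admissible if and only if its ratios lie in $\Gamma$. In that case $Q_w\propto w\,\psi(w/w_0)\,Q$, where $w_0$ is any value of $w$.*

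*Proof.* First let $w,x$ be weights such that the quotient of any two values of the pair $(w,x)$ lies in $\Lambda$. A non-trivial involution preserving $wxQ$ exchanges two disjoint sets and fixes the rest. Cut one of these sets according to the values of $(w,x)$ at a point and at its image. This factors the involution into finitely many involutions to which (5.2) applies, each of a type in $\Lambda$. By Fathi's theorem, $T^w$ commutes with all of $\operatorname{Aut}(wxQ)$. So $w$ is admissible and $Q_w\propto wxQ$.

If $(1,b)\in\Lambda$, apply this with $w=1$ and with $x$ taking the values $1$ and $b$. Uniqueness of the prior gives $b=1$. Thus $\Lambda$ is the graph of a homomorphism $\psi$ on its first projection $\Gamma$. Taking $x=\psi(w/w_0)$ shows that every weight with ratios in $\Gamma$ is admissible, with the stated prior.

Conversely, let $w$ be admissible. By (5.1) and Lemma 5.1, $w^{-1}Q_w=T(\mathcal F_w(1))=xQ$, where $x$ is constant on each level set of $w$. Take two level sets $A_0,B_0$, and let $(a,b)$ be the corresponding quotient of values of $(w,x)$. By (5.2), $T$ commutes with all $(a,b)$-swaps between their subsets. Lemma 5.4(1) gives $a\in\Gamma$. ∎

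**Corollary 5.6 (Supporting Fibre).** *Let $T$ also follow (A2). If a weight $w\in V(I)$ takes its values in $\Gamma$, and $c\,\psi(w)Q\in I$ for some $c>0$, then $T(I)=c\,\psi(w)Q$.*

*Proof.* The set $w\cdot I$ has constant total mass and contains a multiple of $Q_w$. Theorem 5.2, applied to $T^w$ with the trivial $\sigma$-algebra, shows that $T^w(w\cdot I)$ is this multiple. ∎

## 6 Discussion

### 6.1 The position of Kullback–Leibler

The measure $T_1(\mathcal F_w(c))$ has density $e^{\kappa w-1}$, where $\kappa$ increases strictly with $c$. For non-constant $w$ these densities are not proportional to one another. By (5.1), KL minimisation therefore has $\Gamma=\{1\}$. Adding a linear term to its generator does not change this.

This conflicts with the statement in [15] that invariance under reweighting selects KL. Axiom (I5) of that paper asks $T^w$ to follow (I2). On the trivial $\sigma$-algebra, this says that the distribution inferred from $\mathcal F_w(c)$ is independent of $c$, so KL does not follow (I5). The proof in [15, Appendix A] reaches KL through an additional hypothesis, that the operators induced on intersections of fibres are determined by their own priors.

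The operator that reweighting does distinguish is reverse KL. By Theorem 4.3, $T_0$ is the only operator following (A1) and (A2) that is invariant in every unit with the same prior $Q$.

### 6.2 Relation to existing axiomatisations

The optimisation postulates of [2, 11, 13, 15], and their locality axioms, are consequences in case 3 of Theorem 4.3. One might suspect that (A2) is obstinacy in disguise. It is not: (A1) and (A2) are preserved by averaging operators with a common prior, while obstinacy is lost (Appendix C.1).

Some such axiom is needed. The operator of Theorem 4.4(3) is local, tolerates every change of unit and is continuous in Csiszár's sense, yet it is not obstinate.

### 6.3 Scope and limitations

The theorems concern single-valued operators and linear equality constraints on finite partitions. We make no claim about inequalities or non-convex information. Inferred measures are required to be strictly positive, and the proof uses this to exclude $\alpha>1$. In the trivial and cyclic cases we determine the admissible weights and their priors, but we do not list all operators.

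## 7 Conclusions

Reformulation invariance can explain why inference minimises a divergence, provided that it holds in two sufficiently different units. For a continuous operator the required difference is arithmetic: the conversion ratios must generate a dense group. This selects the $\alpha$-divergences with $\alpha<1$. Their endpoint, the KL divergence, is selected by system independence, and neither derivation needs an ordering of measures.

## Appendix A Convergence and Minimisers

**Lemma A.1 (Correction).** *Let $P\in\mathcal P$. Let $g_{1,n},\dots,g_{k,n}$ be uniformly bounded simple functions whose Gram matrices in $L^2(P)$ converge to an invertible matrix. Suppose that $c_{i,n}-\langle P,g_{i,n}\rangle\to0$ for each $i$. Then, for large $n$, there are $P_n\in\mathcal P$ with $\langle P_n,g_{i,n}\rangle=c_{i,n}$ and $\|dP_n/dP-1\|_\infty\to0$.*

*In particular, let $I$ be defined by $k$ independent constraints. If information sets $I_n$ are defined by $k$ constraints whose functions converge uniformly to those of $I$, and whose values converge to those of $I$, then $I_n\to I$.*

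*Proof.* Put $P_n=(1+\sum_j t_{j,n}g_{j,n})P$. The constraints form a linear system for $(t_{j,n})_j$. Its matrix is the Gram matrix and its right-hand side tends to zero, so $t_{j,n}\to0$. For the last statement, apply this to each $P\in I$. The second condition of convergence follows by taking linear combinations. ∎

**Lemma A.2 (Minimisers).** *For a generator $f$, the minimiser $T_f(I)$ exists and is unique. It is the only $pQ\in I$ satisfying*
$$f'(p)\in V(I).\tag{A.1}$$
*The operator $T_f$ is local and follows (A1) and (A2).*

*Proof.* Write $D(u)=\int f(u)\,dQ$, and let $\mathcal A$ be the finite $\sigma$-algebra generated by $V(I)$. The non-negative $\mathcal A$-measurable densities satisfying the constraints form a polytope. It is compact because $V(I)$ contains a weight, and it contains the strictly positive point $\mathbb E[dP/dQ\mid\mathcal A]$ for any $P\in I$. Setting $f(0)=f(0+)$, the function $D$ attains its minimum on this polytope at some $p$. As $f'(0+)=-\infty$, this $p$ is strictly positive, and the Lagrange condition gives (A.1).

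Put $B(u,t)=f(u)-f(t)-f'(t)(u-t)$, which is positive for $u\ne t$. If $pQ\in I$ satisfies (A.1), then $D(u)-D(p)=\int B(u,p)\,dQ$ for every $uQ\in I$. So any such $pQ$ is the unique minimiser. Invariance and locality follow from the invariance and additivity of the integral.

For (A2), let $I_n\to I$ and $T_f(I_n)=u_nQ$. Choose $p_nQ\in I_n$ with $p_n\to p$ uniformly, and $g_n\in V(I_n)$ with $g_n\to g=f'(p)$ uniformly. A weight in $V(I)$ is a uniform limit of functions $v_n\in V(I_n)$. Since $\int v_nu_n\,dQ=\int v_np_n\,dQ$, the $u_n$ are bounded in $L^1(Q)$. Using $D(u_n)\le D(p_n)$ and $\int g_n(u_n-p_n)\,dQ=0$, we obtain
$$\int B(u_n,p)\,dQ\le D(p_n)-D(p)-\int(g-g_n)(u_n-p_n)\,dQ-\int g(p_n-p)\,dQ\longrightarrow0 .$$
By strict convexity, for each $\varepsilon>0$ there is $K$ such that $|u-t|\le\varepsilon+KB(u,t)$ for all $u>0$ and each of the finitely many values $t$ of $p$. Hence $u_n\to p$ in $L^1(Q)$. ∎

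## Appendix B Proofs of the Representation Theorems

### B.1 Proof of Theorem 4.3

Take $\Gamma$ and $\psi$ from Theorem 5.5. In Steps 1 to 4 we assume $\Gamma\ne\{1\}$.

*Step 1: $\psi(a)=a^{-s}$ for some real $s$.* Otherwise the group $\{(\log a,\log\psi(a)):a\in\Gamma\}$ contains two independent vectors, and so meets every open quadrant. There are then $a,a'>1$ in $\Gamma$ with $\psi(a)>1>\psi(a')$.

Let $w$ take the values $1,a,a'$ on sets of $Q$-measure $1/2,\ t/2,\ (1-t)/2$. The covariance of $w$ and $\psi(w)$ under $Q$ is continuous in $t$, negative at $t=0$ and positive at $t=1$. Choose $t\in(0,1)$ where it vanishes. The probability measure $X\propto\psi(w)Q$ then satisfies $\langle X,w\rangle=\langle Q,w\rangle$. So $X$ and $Q$ both lie in $I=I(\operatorname{span}(1,w),Q)$. Corollary 5.6, applied with the weights $1$ and $w$, gives $Q=T(I)=X$. This is impossible because $\psi(w)$ is not constant.

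In the next two steps we split $E$ into cells of equal $Q$-measure and write $p_i$ for the average of $dP/dQ$ on cell $i$. The parameter $\theta$ tends to $0$ within $\Gamma$.

*Step 2: $s\ge0$.* Suppose $s<0$. On three cells, take $w=(\theta,1,1)$ and
$$I_\theta=\{\theta p_1+p_2+p_3=\theta^{1-s}+2,\quad p_1+p_2=\theta^{-s}+1\}.$$
Corollary 5.6 gives $T(I_\theta)=(\theta^{-s},1,1)Q$. The limiting equations define
$$I_0=\{p_2+p_3=2,\quad p_1+p_2=1\}.$$
This is an information set: it contains $(\frac12,\frac12,\frac32)Q$ and fixes the moment of the weight $(1,2,1)$. By Lemma A.1 and (A2), $T(I_0)=(0,1,1)Q$, which is not in $\mathcal P$.

*Step 3: $s\ne0$.* Suppose $s=0$. On four cells, take $w=(\theta,1,\theta,1)$, so that $Q_w\propto wQ$, and
$$I_\theta=\{\theta p_1+p_2=\theta+1,\quad\theta p_3+p_4=2(\theta+1),\quad p_1+p_3=3\}.$$
Let $\mathcal B$ have two atoms, the union of cells 1 and 2 and the union of cells 3 and 4. Lifting from $\mathcal B$ with respect to $Q_w$ sends every member of $w\cdot I_\theta$ to $(1,1,2,2)\,wQ$, which belongs to $w\cdot I_\theta$. Theorem 5.2 for $T^w$ therefore gives $T(I_\theta)=(1,1,2,2)Q$.

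By Lemma A.1 and (A2), the same measure is inferred from $I_0=\{p_2=1,\ p_4=2,\ p_1+p_3=3\}$. But Lemma 5.1 forces $T(I_0)$ to have equal densities on cells 1 and 3. This contradiction shows that $s>0$. Theorem 5.5 now gives $Q_w\propto w^{1-s}Q$.

*Step 4: the dense case.* A non-trivial subgroup of $(0,\infty)$ is cyclic or dense. Suppose $\Gamma$ is dense, and put $\alpha=1-1/s<1$. Fix $I$ and write $T_\alpha(I)=pQ$. By (A.1), the weight $w=p^{\alpha-1}=p^{-1/s}$ lies in $V(I)$. Complete it to a basis $w,g_2,\dots,g_k$. Choose $\Gamma$-valued weights $w_n\to w$ uniformly, and set
$$I_n=I\big(\operatorname{span}(w_n,g_2,\dots,g_k),\ w_n^{-s}Q\big).$$
Corollary 5.6 gives $T(I_n)=w_n^{-s}Q$, which tends to $pQ$. Lemma A.1 gives $I_n\to I$. Hence $T(I)=T_\alpha(I)$.

*Step 5: the converse.* Let $\alpha<1$ and $s=1/(1-\alpha)$, and let $w$ be any weight. If $T_\alpha(I)=pQ$, then $wpQ$ has density proportional to $w^sp$ with respect to the probability measure $Q'\propto w^{1-s}Q$. Moreover
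$$(w^sp)^{-1/s}=p^{-1/s}/w\in V(w\cdot I).$$
By (A.1), $T_\alpha^w$ is $\alpha$-divergence minimisation with prior $Q'$. Every weight is therefore admissible. In particular, a dense $\Gamma$ equals $(0,\infty)$. ∎

### B.2 Proof of Theorem 4.6

For normalised $I$ we have $1\in V(I)$, so condition (A.1) for $T_1$ reads $\log p\in V(I)$. Since $V(I\otimes J)=V(I)+V(J)$, the operator $T_1$ follows (A3).

Conversely, let $T$ follow (A1)–(A3). Let $I$ be normalised, with $V(I)$ having basis $1,g_1,\dots,g_k$. Assume first that $g=(g_1,\dots,g_k)$ takes values $v_1,\dots,v_m$ in $\mathbb Q^k$. By Lemma 5.1, $T(I)$ has density $\pi(g)$ for some positive function $\pi$. By (A3), $T(I^{\otimes n})$ has density $\prod_j\pi(g(e_j))$ on $E^n$.

Let $\mathcal B$ be generated by $S=\sum_jg(e_j)$. Exchangeability under $Q^{\otimes n}$ gives $\mathbb E[g(e_j)\mid S]=S/n$. For $P\in I^{\otimes n}$, the moment $\langle RP,g(e_j)\rangle=\langle P,S/n\rangle$ thus has the prescribed value, and $RP\in I^{\otimes n}$. By Theorem 5.2, $\prod_j\pi(g(e_j))$ is a function of $S$.

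We finish as in [14]. Let $z\in\mathbb Z^m\setminus\{0\}$ satisfy $\sum z_l=0$ and $\sum z_lv_l=0$. The samples with multiplicities $(z_l^+)$ and $(z_l^-)$ have the same size and the same total, and both have positive probability. Therefore $\sum z_l\log\pi(v_l)=0$. The kernel of the rational matrix with columns $(1,v_l)$ is spanned by integer vectors. So $(\log\pi(v_l))_l$ lies in its row space, which means $\log\pi(g)\in V(I)$. Thus $T(I)=T_1(I)$.

For general $g$, choose rational-valued simple functions $g_{i,n}\to g_i$ uniformly, and fix $P_0\in I$. The normalised sets $I(\operatorname{span}(1,g_{1,n},\dots,g_{k,n}),P_0)$ converge to $I$ by Lemma A.1. Both $T$ and $T_1$ follow (A2), so $T(I)=T_1(I)$. ∎

## Appendix C Operators Without a Preorder

This appendix proves Theorem 4.4.

### C.1 Averages of minimisers

For a generator $f$, let $T=\frac12(T_0+T_f)$. This is an inference operator because information sets are convex. By Lemma A.2 it is local and follows (A1) and (A2).

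Write $T(\mathcal F_w(1))=pQ$, and put $J=I(\operatorname{span}(w,1/p),pQ)\subseteq\mathcal F_w(1)$. Then $T_0(J)=pQ$ by (A.1). If $T$ were obstinate, we would also have $T_f(J)=pQ$, that is,
$$f'(p)\in\operatorname{span}(w,1/p).\tag{C.1}$$

*Proof of part 1.* Take $f=f_{-1}$. Both minimisers commute with scalars, so $T(cI)=cT(I)$. With $z=w^{-1/2}$ and $\beta=1/\langle Q,w^{1/2}\rangle$, their densities on $\mathcal F_w(1)$ are $z^2$ and $\beta z$. Hence $p=z(z+\beta)/2$, and (C.1) becomes
$$1=A(z+\beta)^2+Bz(z+\beta)$$
for some constants $A,B$. If $w$ takes three distinct values, this quadratic identity holds for all real $z$. It fails at $z=-\beta$, so $T$ is not obstinate.

Now let $w$ take the values $1$ and $a\neq1$, and put $\zeta=a^{-1/2}$. The two values of $p$ have ratio $\zeta(\zeta+\beta)/(1+\beta)$. This varies with $\beta$, and hence with the measures of the level sets of $w$. If $a$ were in $\Gamma$, the ratio would always be $\psi(a)$, by (5.1) and Theorem 5.5. So $\Gamma=\{1\}$. ∎

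*Proof of part 2.* Put $\rho=\lambda^{1/3}$ and choose $1<u_1<u_2<u_3<\rho$. Let $d=(1,1,-2)$ and, for small $\varepsilon>0$, set
$$v_i=u_i(1+2\varepsilon d_i),\qquad p_i=u_i(1+\varepsilon d_i).$$
The vectors $1/u$ and $1/p$ span at most a plane in $\mathbb R^3$. So we can choose $y$ arbitrarily close to $(u_i(1-\varepsilon d_i))_i$ with $1/y\notin\operatorname{span}(1/u,1/p)$.

The six assignments $v_i\mapsto u_i$ and $p_i\mapsto y_i$ are then strictly increasing and stay within $(1,\rho)$. Extend them to an increasing homeomorphism $\varphi$ of $(0,\infty)$ that is the identity on $[\rho,\lambda]$ and satisfies $\varphi(\lambda t)=\lambda\varphi(t)$. Define a generator by $f'=-1/\varphi$.

View $u,v,p,y$ as functions on three cells of equal $Q$-measure, and take $w=1/u$. Since $\sum d_i=0$, condition (A.1) gives $T_0(\mathcal F_w(1))=uQ$ and $T_f(\mathcal F_w(1))=vQ$. Their average is $pQ$. As $f'(p)=-1/y$ violates (C.1), $T$ is not obstinate.

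If a weight $w$ takes values in $\lambda^{\mathbb Z}$, then $f'(wr)=f'(r)/w$ for every density $r$, and likewise for $f_0$. By (A.1), $T^w=T$. So $\lambda^{\mathbb Z}\subseteq\Gamma$.

For the reverse inclusion, let $a\in\Gamma$ and let $w$ take the values $1$ and $a$. On the circle $(0,\infty)/\lambda^{\mathbb Z}$, the non-empty set $N=\{t:\varphi(t)\ne t\}$ lies in an arc of one third of the circumference. So $\varphi$ fixes both $c_0$ and $c_0/a$ for some $c_0$, and both minimisers return $(c_0/w)Q$ on $\mathcal F_w(c_0)$. By (5.1), $T$ returns $(c/w)Q$ on $\mathcal F_w(c)$ for every $c$. So does $T_0$, and hence so does $T_f$. Condition (A.1) now gives $\varphi(c/a)=\varphi(c)/a$ for all $c$. Thus $N$ is invariant under rotation by $a$. No orbit of a non-trivial rotation fits in a third of the circle, so $a\in\lambda^{\mathbb Z}$. ∎

### C.2 An average over random priors

The last example is the mean of a weighted likelihood bootstrap [10].

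*Proof of part 3.* Fix $\theta>0$. Given $I$, choose a finite $\sigma$-algebra $\mathcal A$ for which $V(I)$ is measurable. Attach to its atoms independent gamma variables $G_A$ of shape $\theta Q(A)$ and scale 1. Let $\xi$ maximise $\sum_AG_A\log\xi_A$ over the vectors $(P(A))_A$ with $P\in I$. This is reverse KL minimisation for a prior with atom masses proportional to $G$, so $\xi$ exists and is unique. Define
$$T(I)=\sum_A\mathbb E[\xi_A]\;Q(\,\cdot\mid A)\in I .$$

This does not depend on $\mathcal A$. On a refinement, couple the variables so that $G_A=\sum_{B\subseteq A}G_B$. The new maximiser is $\xi_B=\xi_AG_B/G_A$. The proportions $G_B/G_A$ are independent of the sums $(G_A)_A$ and have means $Q(B)/Q(A)$, so $T(I)$ is unchanged.

The construction uses only the constraints and the prior masses of the atoms, which gives (A1). The objective is a sum over atoms, which gives locality. If $w$ is $\mathcal A$-measurable, reweighting changes the objective by a constant, so $T^w=T$. Under perturbation of a fixed number of independent constraints on a fixed $\mathcal A$, the vector $\xi$ converges for each $G$ by Lemmas A.1 and A.2, and is bounded uniformly in $G$. Dominated convergence gives the stated continuity.

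Finally, take three cells of equal $Q$-measure and $h=(3,-1,-2)$. Let $J\subseteq\mathcal F_1(1)$ be the information that the cell averages of $dP/dQ$ equal $1+th$ for some $t\in(-\frac13,\frac12)$. It contains $Q=T(\mathcal F_1(1))$. We have $T(J)=(1+\mathbb E[\hat t\,]h)Q$, where $\hat t$ maximises $\sum_iG_i\log(1+th_i)$.

As $\theta\to0$, the Dirichlet vector $G/\sum_iG_i$ converges in law to a uniformly chosen vertex of the simplex. When this vector approaches vertex $i$, the derivative of the concave objective at any fixed $t$ eventually has the sign of $h_i$. So $\hat t$ tends to $\frac12$ at the first vertex and to $-\frac13$ at the other two. Therefore
$$\mathbb E[\hat t\,]\longrightarrow\tfrac13\cdot\tfrac12-\tfrac23\cdot\tfrac13=-\tfrac1{18}.$$
For small $\theta$ we get $T(J)\ne Q$, so $T$ is not obstinate. ∎
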